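\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\oQ}{\overline{Q}}

\title{On the Lifetime of the Hard Obstacle Particle Sampler for a Lazy Random Walk with Absorbing Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for how long the sequential Monte Carlo (SMC) sampler with hard obstacles can be run, for a lazy symmetric random walk absorbed outside $\{1,\ldots,d\}$. Del Moral and Jasra bounded its large population variance uniformly in time. With $N$ particles, however, the sampler stops at the first time $\tau$ at which all of them are absorbed together. Treating the particles as independent and quasi-stationary suggests that $\tau$ is about $d^{2N}$. We show that this exponent is wrong. For a fixed positive holding probability and all sufficiently large $N$ and $d$, with no relation between the two, the sampler started at equilibrium satisfies $d^{1.4N}<\tau\leq d^{1.7N}$ with high probability. The upper bound comes from an explicit self-similar collapse of the population onto the barriers, made cheaper by the selection step. Under the same assumptions the mean square error is $O(1/N)$, uniformly in $d$, up to time $d^{1.4N}$, and it is of order one after time $d^{1.7N}$. The exact exponent is left open.
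\end{abstract}

\section{Introduction}

A random walk between two absorbing barriers is a standard test case for Monte Carlo methods that approximate conditioned Markov chains. The most direct particle method runs $N$ copies of the walk and replaces each absorbed copy by a duplicate of a survivor. This is the sampler with hard obstacles of \cite{dm,dd}. Its continuous time counterpart is the Fleming--Viot system of \cite{bhm}.

Del Moral and Jasra \cite{dj} used the spectrum of the walk on $\{1,\ldots,d\}$ to analyze this sampler and several competitors. Among other things, they bound the variance of the estimated conditional distributions at equilibrium, uniformly in the time horizon. These variances are limits as $N\to\infty$. For finite $N$ the bound cannot hold forever, because at some random time $\tau$ all the particles are absorbed in the same step and none is left to duplicate. Avoiding this event is one reason for using soft obstacles \cite{dd} or a random number of particles \cite{alive}. To know how far the time uniform estimate of \cite{dj} can be made non-asymptotic, one needs the size of $\tau$.

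The general theory bounds the probability of extinction before a fixed time by $ae^{-N/b}$, with constants depending on the model and the horizon \cite[Theorem 7.4.1]{dm}. For the random walk there are two natural guesses for the dependence on $d$. Selection only moves particles away from the barriers, so one can compare them with independent reflected walks. Comparisons with independent processes are the usual way of keeping Fleming--Viot systems away from the boundary \cite{bhm,bbf}, and here they suggest a lifetime of at least about $d^{N}$. On the other hand, propagation of chaos suggests treating the particles as independent samples of the quasi-invariant distribution. Each is then absorbed with probability of order $d^{-2}$, which gives about $d^{2N}$.

The main objective of this article is to show that both guesses are wrong. For large $N$ and $d$, the ratio $\log\tau/(N\log d)$ lies between $1.4$ and $1.7$ with high probability. The second guess fails for the following reason. Once the whole population is near the barriers, an absorbed particle is reborn near the barriers. A population that contracts gradually therefore need not pay to keep all its members alive. We construct such a contraction and compute its entropy cost. In the other direction, we build a supermartingale by integrating a product function over all spatial scales, in such a way that both mutation and selection are dominated by a change of scale.

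The closest results that we know of concern two Brownian particles. Burdzy and Tadi\'c \cite[Theorem 4.2]{bt} found the tail of the closest approach of their branching points to the end of a half-line. Kwa\'snicki \cite{kw} showed that their stationary density is proportional to the Green function. On an interval, the probability that both are within $\epsilon$ of the boundary is thus of order $\epsilon^3$ rather than $\epsilon^4$. These results use exact formulae for $N=2$, and they do not indicate whether the correction to the exponent is proportional to $N$. For the Brownian system in a smooth domain, which never dies, time uniform error bounds are given in \cite{ccjs} and the references there. Our error bound before extinction follows the familiar lines of \cite{dg,vil}; the new result is the estimate of $\tau$.

The rest of the article is organized in the following way. Section \ref{sec:not} fixes the notation, and section \ref{sec:model} describes the sampler and states the results. Section \ref{sec:prelim} collects three preliminary estimates. The upper and lower bounds on $\tau$ are proved in sections \ref{sec:collapse} and \ref{sec:survival}. The appendix contains the error analysis and the construction of an auxiliary function.

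\section{Notation}\label{sec:not}

We set $S=\{1,\ldots,d\}$, $\partial S=\{0,d+1\}$ and $\alpha=\pi/(d+1)$. For $x\in[0,d+1]$ we use two distances to the barriers,
$$
\langle x\rangle:=x\wedge(d+1-x)\quad\mbox{and}\quad \rho(x):=\alpha^{-1}\sin(\alpha x),\qquad\mbox{so that}\quad \tfrac{2}{\pi}\langle x\rangle\leq\rho(x)\leq\langle x\rangle .
$$
The empirical measure of a configuration $x=(x_1,\ldots,x_N)$ is $m(x):=N^{-1}\sum_i\delta_{x_i}$. For $\ell>0$ we define two subsets of $(S\cup\partial S)^N$ by
$$
\Da(\ell):=\{x:\langle x_i\rangle\leq\ell\mbox{ for at least $N/2$ indices $i$}\},\qquad
\Ba(\ell):=\Big\{x:\sum_i\langle x_i\rangle\leq N\ell\Big\}.
$$
The parameter $\theta>0$ of the walk is fixed throughout. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change from line to line.

\section{Description of the model and main results}\label{sec:model}

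\subsection{The walk and the sampler}

Let $K$ be the transition matrix on $\ZZ$ given by
$$
K(x,x\pm1)=\frac{1}{2+\theta},\qquad K(x,x)=\frac{\theta}{2+\theta}.
$$
One step has variance $\sigma^2:=2/(2+\theta)<1$. The restriction $Q$ of $K$ to $S\times S$ has top eigenvalue $E_0=1-\sigma^2(1-\cos\alpha)$. Its quasi-invariant distribution is $\eta_\infty(x)\propto\rho(x)$.

The sampler with hard obstacles \cite[section 4.4]{dj} is a Markov chain $\xi_n\in S^N$ with transitions $\xi_n\leadsto\hxi_{n+1}\leadsto\xi_{n+1}$. In the first (mutation) step the particles move independently according to $K$. In the second (selection) step the particles in $S$ stay where they are, and each particle in $\partial S$ independently copies a uniformly chosen particle in $S$. The lifetime of the sampler is
$$
\tau:=\inf\{n\geq1:\Aa_n\mbox{ occurs}\}\quad\mbox{with}\quad \Aa_n:=\{\hxi_n\in(\partial S)^N\}.
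$$
To have a chain defined at all times, we put all the particles at site $1$ whenever $\Aa_n$ occurs. This has no effect on $\tau$. We write $\PP_x$ for the law of the chain started at $x\in S^N$. We write $\PP$ for its law at equilibrium, that is, when the initial particles are independent with law $\eta_\infty$.

\subsection{The lifetime and the mean square error}

At the first step we have exactly $\PP(\tau=1)=(1-E_0)^N=d^{-2N}e^{O(N)}$. Our main result shows that this does not give the long run extinction rate.

\begin{theorem}\label{thm:life}
For every $\theta>0$ there are $N_0$ and $d_0$ such that, for all $N\geq N_0$ and $d\geq d_0$,
\begin{equation}\label{upper}
\sup_{x\in S^N}\PP_x\left(\tau>d^{1.7N}\right)\leq\exp\left(-d^{N/200}\right)
\end{equation}
and
\begin{equation}\label{lower}
\PP\left(\tau\leq d^{1.4N}\right)\leq d^{-N/2000}.
\end{equation}
\end{theorem}

The estimate (\ref{upper}) is proved in section \ref{sec:collapse} and (\ref{lower}) in section \ref{sec:survival}. The theorem covers both $N\to\infty$ with $d$ fixed and large, and $d\to\infty$ with $N$ fixed and large. The thresholds $N_0,d_0$ given by the proof are large. The constants $1.4$ and $1.7$ are not optimal, and we do not know whether $\log\tau/(N\log d)$ converges.

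As in \cite{dj}, the estimate of $\eta_\infty(f)$ at time $n$ is $\eta_n^{\rm hard}(f):=m(\xi_n)(f)\,1_{\tau>n}$. We set
$$
e_n:=\sup_{\Vert f\Vert_\infty\leq1}\EE\left(\left[\eta_n^{\rm hard}(f)-\eta_\infty(f)\right]^2\right).
$$
Extinction is the only obstruction to a time uniform bound on $e_n$.

\begin{theorem}\label{thm:mse}
For every $\theta>0$ there are $C,N_0,d_0$ such that, for all $N\geq N_0$, $d\geq d_0$ and $n\geq0$, the sampler started at equilibrium satisfies
\begin{equation}\label{mse}
\PP(\tau\leq n)\leq e_n\leq\PP(\tau\leq n)+C/N.
\end{equation}
Moreover, $e_n\leq C/N$ for $n\leq d^{1.4N}$, and $e_n\geq1-\exp(-d^{N/200})$ for $n\geq d^{1.7N}$.
\end{theorem}

The last sentence follows from (\ref{mse}) and theorem \ref{thm:life} after enlarging $C$. The proof of (\ref{mse}) is in the appendix.

\section{Some preliminary estimates}\label{sec:prelim}

\subsection{Comparison with independent walks}

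The first lemma is our version of the comparison with reflected particles.

\begin{lemma}\label{lem:prod}
For all $x\in S^N$, $n\geq1$, $I\subset\{1,\ldots,N\}$ and $\ell_i\geq1$,
$$
\PP_x\left(\langle\hxi^i_n\rangle\leq\ell_i\mbox{ for all }i\in I\right)\leq\prod_{i\in I}\frac{C\ell_i}{\sqrt n\wedge d}.
$$
In particular, for $\ell\geq1$,
\begin{equation}\label{half}
\PP_x\left(\hxi_n\in\Da(\ell)\right)\leq\left(\frac{C\ell}{\sqrt n\wedge d}\right)^{N/2}.
\end{equation}
Both bounds also hold for $\xi_n$.
\end{lemma}

\begin{proof}
Let $J=\lfloor1/(4\alpha\ell)\rfloor$ and consider the $(d+1)$-periodic function
$$
F_\ell(y):=\Big[\frac1{2J+1}\sum_{|j|\leq J}\cos(2\alpha jy)\Big]^2=\sum_{|j|\leq2J}c_j\cos(2\alpha jy).
$$
We have $0\leq c_j\leq1/(2J+1)\leq4\alpha\ell$, and $F_\ell(y)\geq\cos^2(1/2)$ when $\langle y\rangle\leq\ell$. The operator $K$ multiplies the $j$-th term by $1-\sigma^2(1-\cos2\alpha j)$. This number lies in $[0,e^{-c\alpha^2j^2}]$ because $|2\alpha j|\leq1$. Hence each of the non-negative functions $K^kF_\ell$ attains its maximum at both points of $\partial S$, and
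$$
\Vert K^nF_\ell\Vert_\infty\leq4\alpha\ell\sum_{j\in\ZZ}e^{-c\alpha^2j^2n}\leq \frac{C\ell}{\sqrt n\wedge d}.
$$
The product $\prod_{i\in I}K^{n-p}F_{\ell_i}(\xi^i_p)$ therefore keeps its mean under mutation and cannot increase under selection. Markov's inequality gives the first bound, and a union bound over $I$ gives (\ref{half}). The last assertion holds because $\langle\xi_n^i\rangle\geq\langle\hxi^i_n\rangle$.
\end{proof}

\subsection{A variance bound that does not depend on the number of steps}

The sampler can be defined for any time inhomogeneous absorbed chain on finite state spaces. Let $Q_1,Q_2,\ldots$ be the sub-Markov transitions of such a chain. Let $\Za^N_p$ be the product of the fractions of surviving particles in the first $p$ steps, and set $\gamma^N_p:=\Za^N_p\,m(\xi_p)$. This measure is zero from extinction onwards. The next lemma is a discrete time form of estimates in \cite{vil,cdgr}.

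\begin{lemma}\label{lem:var}
Assume that the initial particles are independent, and set $\gamma_p:=\EE(m(\xi_0))\,Q_1\cdots Q_p$. Then $\EE(\gamma^N_n(f))=\gamma_n(f)$ and ${\rm Var}(\gamma_n^N(f))\leq2\Vert f\Vert_\infty^2/N$.
\end{lemma}

\begin{proof}
Take $\Vert f\Vert_\infty\leq1$ and $f_p:=Q_{p+1}\cdots Q_nf$, extended by zero to the absorbed states. Both transitions in
$$
\gamma^N_p(f_p)\ \leadsto\ \Za_p^N\,m(\hxi_{p+1})(f_{p+1})\ \leadsto\ \gamma^N_{p+1}(f_{p+1})
$$
preserve the conditional mean. The first has conditional variance at most $N^{-1}\gamma^N_p(Q_{p+1}(f_{p+1}^2)-f_p^2)$. The expectations of these bounds telescope. Together with the initial variance, which is at most $\gamma_0(f_0^2)/N$, they contribute at most $1/N$. If $D$ particles are absorbed, the second transition has conditional variance at most $(\Za^N_{p+1})^2D/N^2\leq(\Za_p^N-\Za^N_{p+1})/N$. These terms also add up to at most $1/N$.
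\end{proof}

\subsection{A spectral estimate}

\begin{lemma}\label{lem:spec}
Let $\oQ:=Q/E_0$. For $d$ large, $n\geq d^2$ and $x,y\in S$,
$$
\left|\frac{(d+1)\,\oQ^n(x,y)}{2\sin(\alpha x)\sin(\alpha y)}-1\right|\leq Ce^{-cn/d^2}.
$$
\end{lemma}

\begin{proof}
We have $Q^n(x,y)=\frac2{d+1}\sum_{k=1}^dE_{k-1}^n\sin(k\alpha x)\sin(k\alpha y)$ with $E_{k-1}=1-\sigma^2(1-\cos k\alpha)$. For $k\geq2$ we have $E_0-E_{k-1}\geq ck^2/d^2$ and $E_{k-1}\geq1-2\sigma^2>-1$. Thus $|E_{k-1}|/E_0\leq e^{-ck^2/d^2}$ for $d$ large. It remains to use $|\sin(k\alpha x)|\leq k\sin(\alpha x)$ and to sum over $k\geq 2$.
\end{proof}

\section{Collapse analysis}\label{sec:collapse}

In this section we prove (\ref{upper}). We show that, for a large fixed $L$, the distance from the population to the barriers shrinks by a factor $L$ with probability at least $L^{-1.691N}$. We then iterate.

\subsection{A contracting diffusion}

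For $y\geq0$ we set
$$
\Gamma(y):=\frac{y(y+1)}2,\qquad\mu(y):=\Gamma'(y)\,\Gamma(y)\,e^{-\Gamma(y)},\qquad b(y):=\frac{11}{8y+4}-\frac{2y+1}4 .
$$
The function $\mu$ is a probability density with tail $\overline\mu=(1+\Gamma)e^{-\Gamma}$. Using $(\Gamma')^2=2\Gamma+1/4$ one checks that
\begin{equation}\label{flux}
b\mu=\tfrac12\mu'-\tfrac18\overline\mu,\qquad\mbox{hence}\qquad\tfrac12\mu''-(b\mu)'=-\tfrac18\mu .
\end{equation}
Let $Y$ solve $dY_u=b(Y_u)du+dB_u$, with $Y_0\sim\mu$, and be killed at $0$. The drift is Lipschitz, and $\mu$ vanishes at $0$ and has Gaussian decay. Integrating (\ref{flux}) by parts against the killed semigroup shows that the surviving part of $Y_u$ has density $e^{-u/8}\mu$.

We need the second moment of $v(y):=b(y)-2y/5$. Under $\mu$ the variable $\Gamma$ has density $te^{-t}$, and we have $b=11/(8\Gamma')-\Gamma'/2$ and $y=\Gamma'-1/2$. This gives
\begin{align*}
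\mu(b^2)&=\frac{121}{128}\Big(1-\frac18\int_0^\infty\frac{e^{-t}\,dt}{t+1/8}\Big)-\frac5{16}<0.416,\\
\mu(y^2)&=\frac{15}4-\frac{11}8\,e^{1/8}\int_{1/2}^\infty e^{-t^2/2}dt<2.546 .
\end{align*}
Here we used the values $\int_0^\infty e^{-t}(t+1/8)^{-1}dt=1.8395\ldots$ and $e^{1/8}\int_{1/2}^\infty e^{-t^2/2}dt=0.8763\ldots$. By (\ref{flux}) we also have $\mu(yb)=-1/2-\mu(y^2)/16$. Therefore
\begin{equation}\label{energy}
\mu(v^2)=\mu(b^2)+\frac25+\frac{21}{100}\,\mu(y^2)<1.351 .
\end{equation}

Fix $L\geq2$. Let $s(t):=\sqrt{1-4t/5}$, define $T$ by $s(T)=1/L$, and set
$$
u(t):=\int_0^ts(t')^{-2}dt'=\frac52\log\frac1{s(t)}.
$$
Until it hits $0$, the process $\omega_t=s(t)Y_{u(t)}$ is a Brownian motion with drift $s(t)^{-1}v(\omega_t/s(t))$. We continue it afterwards without drift, and call $R_*$ its law on $C[0,T]$. Let $W$ be the Wiener measure with initial law $\mu$.

For a law $R\ll W$, let $H_t(R)$ be the relative entropy of $R$ with respect to $W$ on $[0,t]$, and let $\Za_t(R):=R(\min_{[0,t]}\omega>0)$. We have $\Za_t(R_*)=e^{-u(t)/8}$ and $H_0(R_*)=0$. Girsanov's theorem gives $dH_t(R_*)=\frac12\mu(v^2)\,\Za_t(R_*)\,du(t)$. By (\ref{energy}),
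$$
\int_0^T\frac{dH_t(R_*)}{\Za_t(R_*)}=\frac54\,\mu(v^2)\log L<1.689\,\log L .
$$
We can thus fix times $0=t_0<\cdots<t_J=T$ such that $R=R_*$ satisfies
\begin{equation}\label{cost}
\Ca(R):=H_0(R)+\sum_{j=1}^J\frac{H_{t_j}(R)-H_{t_{j-1}}(R)}{\Za_{t_j}(R)}<1.689\,\log L .
\end{equation}

Next we regularize $R_*$. Let $V(y):=y^2+|\log y|$, and for $A\geq2$ consider the open set
$$
\Omega_A:=\left\{\Vert\omega\Vert_\infty<A,\ \omega_0>1/A\right\}\cap\left\{\min\omega<0\mbox{ or }\omega_T>1/A\right\}.
$$

\begin{lemma}\label{lem:reg}
There are $A\geq2$ and a law $R$ satisfying (\ref{cost}) such that $D:=dR/dW$ is bounded, continuous and zero outside $\Omega_A$, and $R\left(V(L\omega_T)\,|\,\min\omega>0\right)<\mu(V)+1$.
\end{lemma}

\begin{proof}
For $R_*$ this conditional expectation equals $\mu(V)$. Let $D_*:=dR_*/dW$. The functions $(D_*\wedge A)1_{\Omega_A}$ increase to $D_*$ almost surely, and their conditional expectations given the path on $[0,t_j]$ increase to those of $D_*$. By dominated convergence, all the quantities in the statement converge for the normalized truncations. Fix $A$ for which both strict inequalities hold.

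Since $\Omega_A$ is open, the truncated density is an $L^1(W)$ limit of uniformly bounded continuous densities that vanish outside $\Omega_A$. The function $V(L\omega_T)$ is bounded on $\Omega_A\cap\{\min\omega>0\}$. By bounded convergence, both inequalities hold for one of these densities.
\end{proof}

\subsection{Contraction of the particle system}

With $L$, $A$ and $R$ as above, for real $r>0$ we set
$$
\Ga_r:=\Big\{x:\ \frac r{AL}\leq x_i\leq ALr\mbox{ for all }i,\quad\frac1N\sum_iV(x_i/r)\leq\mu(V)+5\Big\}.
$$
We let $\mu_r$ be the law of $\lceil rY_0\rceil$.

\begin{prop}\label{prop:contract}
Consider the sampler for the walk on the positive integers absorbed at $0$, started from $\mu_r^{\otimes N}$. Let $n=\lceil Tr^2/\sigma^2\rceil$. If $r$ and $N$ exceed thresholds depending only on $L$ and $\theta$, then the following event has probability at least $L^{-1.69N}$: the initial particles lie in $[r/A,Ar]$, no particle exceeds $Ar$ up to time $n$, $\tau>n$, and $\xi_n\in\Ga_{r/L}$.
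\end{prop}

\begin{proof}
\emph{Step 1: one particle.} Let $(X_p)_{p\leq n}$ be the free walk with $X_0\sim\mu_r$, and let $\omega^r$ be the linear interpolation of $\omega^r(pT/n)=X_p/r$. By Donsker's theorem the law of $\omega^r$ converges weakly to $W$ as $r\to\infty$. Let $R^r$ be the law of the walk reweighted by $D(\omega^r)$ and normalized. Under $R^r$ the law of $\omega^r$ converges weakly to $R$.

Let $H^r_p$ be the relative entropy of $R^r$ with respect to the free walk up to time $p$. Let $\Za^r_p$ be the probability under $R^r$ of surviving to time $p$, and set $n_j:=\lceil t_jn/T\rceil$. We have
$$
\Za^r_{n_j}\to\Za_{t_j}(R),\qquad H^r_n\to H_T(R),\qquad\liminf_{r\to\infty} H^r_{n_j}\geq H_{t_j}(R).
$$
The first limit holds because $R\ll W$, and the second because $D\log D$ is bounded and continuous. The third is the joint lower semicontinuity of relative entropy. Define $\Ca^r$ as in (\ref{cost}), with $H^r_{n_j}$ and $\Za^r_{n_j}$. Since $\Za^r_p$ is non-increasing and at most $1$, every entropy in this expression except $H_n^r$ has a non-positive total coefficient. Hence $\Ca^r<1.689\log L$ for large $r$. By weak convergence we may also assume that the mean of $V(LX_n/r)$ under $R^r$, given survival, is less than $\mu(V)+2$.

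\emph{Step 2: the twisted sampler.} Let each particle carry its ancestral line. Draw the initial particles independently from the initial law of $R^r$, and extend the lines with the conditional transitions of $R^r$. Selection is unchanged. Lemma \ref{lem:var} applies on path space, and $\gamma_p$ is the law of $(X_0,\ldots,X_p)$ under $R^r$, restricted to surviving paths.

Let $\epsilon=10^{-4}$. By lemma \ref{lem:var} and Chebyshev's inequality, for $N$ large, uniformly in large $r$, the event
\begin{equation}\label{good}
\Za^N_{n_j}\geq(1-\epsilon)\Za^r_{n_j}\quad(1\leq j\leq J),\qquad\frac1N\sum_iV(L\xi_n^i/r)\leq\mu(V)+5
\end{equation}
has probability at least $1-\epsilon$. Since $D$ vanishes outside $\Omega_A$, the event (\ref{good}) almost surely implies the event of the proposition.

\emph{Step 3: the entropy.} We switch off the twisting at the first time $p$ such that $n_{j-1}\leq p<n_j$ and $\Za^N_p<(1-\epsilon)\Za^r_{n_j}$ for some $j$. This never happens on (\ref{good}), because $\Za^N_p$ is non-increasing. Let $k_p\geq0$ be the relative entropy, with respect to $K$, of the transition of $R^r$ at time $p$. It is a function of the past path, and the chain rule gives $\gamma_p(k_p)\leq H^r_{p+1}-H^r_p$.

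For $n_{j-1}\leq p<n_j$ and before the switch, one step of the particle system has relative entropy
$$
N\,m(\xi_p)(k_p)\leq\frac{N\,\gamma^N_p(k_p)}{(1-\epsilon)\Za^r_{n_j}}.
$$
We take expectations, use that $\gamma_p^N$ is unbiased for the sampler of step 2, and add the initial entropy $NH_0^r$. It follows that the law $\widetilde P$ of the switched system has entropy at most $N\Ca^r/(1-\epsilon)$ with respect to the law $P$ of the original one. Any event $E$ satisfies $\widetilde P(E)\log(1/P(E))\leq{\rm Ent}(\widetilde P\,|\,P)+\log2$. The event of the proposition thus has probability at least
$$
\exp\Big(-\frac{1.689\,N\log L}{(1-\epsilon)^2}-\frac{\log2}{1-\epsilon}\Big),
$$
which exceeds $L^{-1.69N}$ for large $N$.
\end{proof}

\subsection{Proof of the upper bound (\ref{upper})}

By symmetry, the distances $\langle\xi^i_n\rangle$ evolve as the sampler for the folded walk, whose transitions are those of $K$ at the sites $1\leq x\leq d/2-1$. In this subsection we identify each particle with its distance to the barriers.

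\emph{Changing scale.} Let $t=\lfloor r^2/\sigma^2\rfloor$ and $x,y\in[r/(AL),ALr]$. The reflection principle gives
$$
Q^t(x,y)\geq K^t(x,y)-K^t(x,-y)-K^t(x,2d+2-y).
$$
The local limit theorem applies because $\theta>0$. Combined with $\sinh a\geq a$, it yields
$$
Q^t(x,y)\geq\frac{xy}{2r^3}\,e^{-(x^2+y^2)/(2r^2)}
$$
as soon as $r$ and $d/r$ are large in terms of $A$, $L$ and $\theta$. On the other hand, $\mu(y)/(ye^{-y^2/2})$ is bounded on $(0,\infty)$. For such $r$ and $d$ we thus have $Q^t(x,y)\geq c_0\,e^{-V(x/r)}\mu_r(y)$, with an absolute constant $c_0>0$. Keeping only the histories without absorption, we obtain
$$
\PP_x(\xi_t=y)\geq c_1^N\,\mu_r^{\otimes N}(y)\qquad\mbox{for }x\in\Ga_r\mbox{ and }y\in[r/A,Ar]^N,
$$
where $c_1:=c_0e^{-\mu(V)-5}$ depends neither on $L$ nor on $A$.

We now fix $L$ so large that $c_1\geq L^{-0.001}$, and then $A$ by lemma \ref{lem:reg}. On the event of proposition \ref{prop:contract} the particles stay below $Ar$, so they do not see the folding. Consequently there are constants $r_1\geq1$ and $A_1\geq4AL$ with the following property. For $N$ large and $r_1\leq r\leq d/A_1$, the sampler started in $\Ga_r$ is in $\Ga_{r/L}$ at a deterministic time at most $Cr^2$, with probability at least $L^{-1.691N}$.

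\emph{The first scale.} Let $r=d/A_1$. Summing lemma \ref{lem:prod} over dyadic values of the $\ell_i$ gives
$$
\EE_x\Big(\prod_i\big(d/\langle\xi^i_{d^2}\rangle\big)^{1/2}\Big)\leq C^N\qquad\mbox{for every }x\in S^N.
$$
So $\prod_i(\langle\xi^i_{d^2}\rangle/d)\geq c^N$ with probability at least $1/2$. By lemma \ref{lem:spec} we have $Q^{kd^2}(y,[r,2r])\geq c\langle y\rangle/d$ for a suitable constant integer $k$. Since $[r,2r]^N\subset\Ga_r$, the sampler is in $\Ga_r$ at time $(k+1)d^2$ with probability at least $c^N$.

\emph{The last scale.} We change scale $j$ times, where $j$ is the first integer such that $rL^{-j}<r_1$. Note that $L^j\leq Ld$. All the particles are then within $ALr_1$ of the barriers. If every particle steps towards its barrier, the largest distance decreases by one, and selection does not increase it. Extinction therefore follows within $\lceil ALr_1\rceil$ steps with probability at least $c^N$.

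The durations of all these stages add up to at most $Cd^2$. For large $N$ and $d$ we have proved that
$$
\inf_{x\in S^N}\PP_x(\tau\leq Cd^2)\geq c^Nd^{-1.691N}\geq d^{-1.692N}.
$$
By the Markov property,
$$
\PP_x(\tau>d^{1.7N})\leq\exp\left(-\lfloor d^{1.7N}/(Cd^2)\rfloor\,d^{-1.692N}\right).
$$
This implies (\ref{upper}).\qed

\section{Survival analysis}\label{sec:survival}

In this section we prove (\ref{lower}). The proof of lemma \ref{lem:prod} uses products of functions that are maximal at the barriers, and it only gives the exponent $1$. To go further we use a profile whose maximum is in the interior. Selection can then increase the product, but we compensate for this by integrating over the width of the profile.

\subsection{A supermartingale integrated over scales}

\begin{lemma}\label{lem:psi}
Let $y_*=16/5$. There is a $C^1$ function $\psi:[0,\infty)\to(0,\infty)$ with the following properties. It is smooth on $[0,y_*]$, it satisfies $\psi(0)=1$, and on $[y_*,\infty)$ it is proportional to $y^{-\beta}$ for some $\beta\in[5,7]$. With $z(y):=y\psi'(y)/\psi(y)$,
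\begin{equation}\label{psi}
\psi''+y\psi'+1.402\,\psi\leq0\quad(y\neq y_*),\qquad6(\psi-1)\leq z+1.4,\qquad z\leq1 .
\end{equation}
\end{lemma}

An explicit choice is given in the appendix. Because of the power tail, $z$ and $\log\psi$ are Lipschitz, and $z$, $yz'$ and $y^2\psi''/\psi$ are bounded. We set $\kappa:=1.401$ and
$$
f_s(x):=s^{-\kappa/2}\,\psi\left(\rho(x)/\sqrt s\right),\qquad\Pi_s(x_1,\ldots,x_N):=\prod_if_s(x_i),\qquad h:=\int_{s_0}^\infty\Pi_s\,ds .
$$
The constant $s_0\geq1$ is chosen below, and $\ell_0:=2y_*\sqrt{2s_0}$.

\begin{prop}\label{prop:super}
If $s_0$ is large enough in terms of $\theta$, then for all $N\geq4000$ and $x\in S^N$,
$$
\EE_x\left(h(\xi_1)\,1_{\hxi_1\notin\Da(\ell_0)}\right)\leq(1+C\alpha^2)^N\,h(x).
$$
\end{prop}

\begin{proof}
\emph{Mutation.} Write $y=\rho(x)/\sqrt s$ for real $x\in[0,d+1]$. We have
\begin{equation}\label{ds}
\partial_s\log f_s(x)=-\frac{z(y)+\kappa}{2s}.
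\end{equation}
Since $(\rho')^2=1-\alpha^2\rho^2$ and $\rho''=-\alpha^2\rho$, almost everywhere
$$
\frac{f_s''}{f_s}=\frac{\psi''}{s\psi}-\alpha^2\,\frac{y^2\psi''+y\psi'}{\psi}\leq-\frac{z(y)+1.402}s+C\alpha^2 .
$$
For $x\in S$ we have $Kf_s(x)-f_s(x)=\frac{\sigma^2}2\int_{-1}^1(1-|t|)f_s''(x+t)\,dt$. Over this range of integration $y$ moves by at most $s^{-1/2}$. Therefore
\begin{align*}
\frac{Kf_s(x)}{f_s(x)}&\leq1-\frac{\sigma^2(z(y)+1.402)}{2s}+Cs^{-3/2}+C\alpha^2,\\
\frac{f_{s+\sigma^2}(x)}{f_s(x)}&\geq1-\frac{\sigma^2(z(y)+\kappa)}{2s}-Cs^{-2},
\end{align*}
where the second line comes from (\ref{ds}). As $\kappa<1.402$, we can choose $s_0$ such that $Kf_s\leq(1+C\alpha^2)f_{s+\sigma^2}$ on $S$ for all $s\geq s_0$. Taking products and integrating over $s$ gives
$$
\EE_x(h(\hxi_1))\leq(1+C\alpha^2)^Nh(x).
$$

\emph{Selection.} It remains to show that selection from a configuration outside $\Da(\ell_0)$ does not increase $h$ in expectation. Fix $s$ and write $y_i=\rho(x_i)/\sqrt s$. Absorbed particles have $\psi(y_i)=1$. If there are $k$ of them, selection multiplies $\Pi_s$ on average by $\overline\psi^{\,k}$, where $\overline\psi$ is the mean of $\psi(y_i)$ over the survivors.

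Suppose instead that we replace them one at a time, each copying a uniformly chosen particle among those currently in $S$. The sampled positions follow a P\'olya urn, so they are independent given random weights $w_i$ on the survivors that are uniform on the simplex. The mean factor is now $\EE([\sum_iw_i\psi(y_i)]^k)$, which is at least $\overline\psi^{\,k}$ by Jensen's inequality. This holds for every $s$, and replacements keep the configuration outside $\Da(\ell_0)$. So it is enough to treat a single replacement.

Let $x\notin\Da(\ell_0)$ have $q<N$ coordinates in $S$. By (\ref{psi}), (\ref{ds}) and an integration by parts, one replacement changes $h$ on average by
\begin{align*}
\frac1q\int_{s_0}^\infty\Pi_s(x)\sum_{i=1}^N(\psi(y_i)-1)\,ds
&\leq\frac1{6q}\int_{s_0}^\infty\Big(-2s\,\partial_s\Pi_s(x)-\frac N{1000}\,\Pi_s(x)\Big)ds\\
&=\frac1{6q}\Big(2s_0\Pi_{s_0}(x)+2h(x)-\frac N{1000}\,h(x)\Big).
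\end{align*}
For $s\in[s_0,2s_0]$, more than half of the indices have $y_i\geq y_*$, and hence $z(y_i)\leq-5$. The others have $z(y_i)\leq1$. Thus $\sum_i(z(y_i)+\kappa)<0$, and $s\mapsto\Pi_s(x)$ is increasing on this interval. It follows that $s_0\Pi_{s_0}(x)\leq h(x)$. The mean change is at most $(4-N/1000)h(x)/(6q)\leq0$.
\end{proof}

We also need the size of $h$. For $u\geq1$ and $\ell^2\geq s_0$,
\begin{equation}\label{size}
x\notin\Da(u)\ \Longrightarrow\ h(x)\leq C^Nu^{2-\kappa N},\qquad\qquad x\in\Ba(\ell)\ \Longrightarrow\ h(x)\geq c^N\ell^{2-\kappa N}.
\end{equation}
The first bound follows by integrating $\Pi_s(x)\leq C^Ns^{-\kappa N/2}(1\wedge(\sqrt s/u))^{5N/2}$. For the second, we use $\psi(y)\geq e^{-Cy}$ and integrate over $s\in[\ell^2,2\ell^2]$.

\subsection{The cost of one change of scale}

From now on $\delta:=10^{-4}$ and $\Lambda:=\log d$, and $N$ and $d$ are large in terms of $\theta$.

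\begin{prop}\label{prop:scale}
For $d^\delta\leq t\leq d^2$, $t/2\leq n\leq t$ and every $x\in S^N$,
$$
\PP_x\left(\xi_n\in\Ba(\Lambda t^{1/3})\right)\leq d^2\Lambda^{CN}\,t^{-\kappa N/6}.
$$
\end{prop}

\begin{proof}
Let $M=\lceil3\Lambda\rceil$, $k=\lfloor t/(2M)\rfloor$ and $u=c\sqrt k$. By (\ref{half}) we can choose $c\leq1$ such that $\PP_y(\xi_k\in\Da(u))\leq e^{-N}$ for all $y\in S^N$. Let $T_1$ be the first of the times $k,2k,\ldots,Mk$ at which $\xi\notin\Da(u)$, with $T_1=\infty$ if there is none. Let $T_2$ be the first time $p\geq k$ at which $\hxi_p\in\Da(\ell_0)$. The Markov property and (\ref{half}) give
$$
\PP_x(T_1=\infty)\leq d^{-3N},\qquad\PP_x(T_2\leq n)\leq t\,(C/\sqrt k)^{N/2}\leq d^2\Lambda^{CN}t^{-N/4}.
$$
Both are within the claimed bound, because $\kappa/6<1/4$.

By proposition \ref{prop:super}, the process $(1+C\alpha^2)^{-Np}\,h(\xi_p)\,1_{T_2>p}$, $p\geq k$, is a supermartingale. We have $Mk\leq n\leq d^2$. Starting the supermartingale at $T_1$ and using the first bound in (\ref{size}), we find that
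$$
\EE_x\left(h(\xi_n)\,1_{T_1<\infty,\,T_2>n}\right)\leq C^Nu^{2-\kappa N}.
$$
By Markov's inequality and the second bound in (\ref{size}), the remaining probability is at most
$$
C^Nu^2\,(\Lambda t^{1/3}/u)^{\kappa N}\leq d^2\Lambda^{CN}t^{-\kappa N/6}.
$$
This completes the proof.
\end{proof}

\subsection{Proof of the lower bound (\ref{lower})}

Until its first absorption, each particle follows its own free walk, and these walks are independent. On $\Aa_n$ each of them has reached $\partial S$ by time $n$. The maximal form of Hoeffding's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{speed}
x\notin\Ba(\Lambda\sqrt n)\quad\Longrightarrow\quad\PP_x(\Aa_n)\leq\prod_i2e^{-\langle x_i\rangle^2/(2n)}\leq2^Ne^{-N\Lambda^2/2}\leq d^{-3N}.
\end{equation}

Set $a(n):=n^{\kappa N/2}\sup_x\PP_x(\Aa_n)$. For $n<d^\delta$ we have trivially $a(n)\leq d^{\delta N}$. For $d^\delta\leq n\leq d^2$, let $n'=\lfloor n^{2/3}\rfloor$ and condition on $\xi_{n-n'}$. Proposition \ref{prop:scale} with $t=n$, together with (\ref{speed}) at the horizon $n'$, yields
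$$
a(n)\leq d^2\Lambda^{CN}a(n')+1 .
$$
The horizon falls below $d^\delta$ after a number of iterations that is bounded in terms of $\delta$ alone. For large $N$ and $d$ we conclude that
\begin{equation}\label{any}
\sup_x\PP_x(\Aa_n)\leq d^{2\delta N}\,n^{-\kappa N/2}\qquad(1\leq n\leq d^2).
\end{equation}

For $n\geq d^2$, the Markov property and (\ref{any}) give $\PP(\Aa_n)\leq d^{(2\delta-\kappa)N}$. For $n<d^2$ we use the initial law. Since $\eta_\infty(y)\leq C\langle y\rangle/d^2$, we have
$$
\PP(\xi_0\in\Ba(\ell))\leq e^N\,\eta_\infty\big(e^{-\langle\cdot\rangle/\ell}\big)^N\leq(C\ell^2/d^2)^N .
$$
Taking $\ell=\Lambda\sqrt n$ and using (\ref{speed}), (\ref{any}) and $\kappa<2$, we obtain
$$
\PP(\Aa_n)\leq(C\Lambda^2n/d^2)^N\,d^{2\delta N}n^{-\kappa N/2}+d^{-3N}\leq d^{(3\delta-\kappa)N}.
$$
Thus $\PP(\Aa_n)\leq d^{-1.4007N}$ for every $n\geq1$. Summing over $n\leq d^{1.4N}$ proves (\ref{lower}), and completes the proof of theorem \ref{thm:life}.\qed

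\appendix
\section*{Appendix}

\subsection*{Proof of the error estimate (\ref{mse})}

The choice $f=1$ gives the lower bound. For the upper bound it suffices to show that $\EE(m(\xi_n)(f)^2)\leq C/N$ whenever $\Vert f\Vert_\infty\leq2$ and $\eta_\infty(f)=0$.

Choose $0=t_0<\cdots<t_k=n$ with $t_j=jd^2$ for $j<k$ and $t_k-t_{k-1}\leq d^2$. Set
$$
F_j:=\oQ^{n-t_j}f,\qquad G_j:=\oQ^{n-t_j}1,\qquad U_j:=\frac{m(\xi_{t_j})(F_j)}{m(\xi_{t_j})(G_j)},
$$
so that $U_k=m(\xi_n)(f)$. From $\oQ\rho=\rho$, $E_0^{d^2}\geq c$ and lemma \ref{lem:spec} we get
$$
\alpha\rho\leq G_j\leq C\quad\mbox{and}\quad|F_j|\leq\epsilon_jG_j\quad\mbox{with}\quad\epsilon_j:=Ce^{-c(n-t_j)/d^2}.
$$
In particular $|U_j|\leq\epsilon_j$.

For $j\geq1$, let $\gamma^N$ be the unnormalized measure at time $t_j$ of the sampler regarded as starting at time $t_{j-1}$. Its conditional mean is $\gamma=m(\xi_{t_{j-1}})Q^{t_j-t_{j-1}}$. We have $\gamma(F_j)=U_{j-1}\gamma(G_j)$ and $\gamma^N(F_j)=U_j\gamma^N(G_j)$. The second identity also holds if an extinction occurs in this block, since then $\gamma^N=0$. Hence
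$$
(U_j-U_{j-1})\,\gamma(G_j)=(\gamma^N-\gamma)(F_j)-U_j\,(\gamma^N-\gamma)(G_j).
$$
As $\gamma(G_j)\geq c\,m(\xi_{t_{j-1}})(\alpha\rho)$, lemma \ref{lem:var} gives
$$
\EE\left([U_j-U_{j-1}]^2\right)\leq\frac{C\epsilon_j^2}N\;\EE\left(m(\xi_{t_{j-1}})(\alpha\rho)^{-2}\right).
$$
The event $m(\xi_t)(\alpha\rho)\leq u$ implies $\xi_t\in\Da(2ud)$. It has probability at most $(Cu)^{N/2}$, by (\ref{half}) if $t\geq d^2$ and by independence if $t=0$. The last expectation is therefore at most $C$ when $N\geq6$.

The same identity with $\gamma^N=m(\xi_0)$, $\gamma=\eta_\infty$ and $U_{-1}=0$ gives $\EE(U_0^2)\leq C\epsilon_0^2/N$. Since $\sum_j\epsilon_j\leq C$, Minkowski's inequality completes the proof.\qed

\subsection*{Proof of lemma \ref{lem:psi}}

For $0\leq y\leq y_*$ we define
$$
g(y):=\frac{e^{y^2/2}}{y+5/8},\qquad I(y):=\int_0^yg(t)\,dt,\qquad w(y):=\sqrt{1+\tfrac85y}\,\Big(1+\frac{I(y)}{20}\Big),\qquad\psi(y):=w(y)\,e^{-y^2/2}.
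$$
Then
$$
z(y)=\frac y{2y+5/4}-y^2+\frac{y\,g(y)}{20+I(y)}.
$$
For $y\geq y_*$ we set $\psi(y):=\psi(y_*)(y/y_*)^{-\beta}$ with $\beta:=-z(y_*)$, which makes $\psi$ a $C^1$ function.

\emph{Bounds on $I$.} The function $g$ is convex, larger than $0.96$, and increasing on $[1,\infty)$. The trapezoidal rule overestimates integrals of convex functions. Applied to $(g-1)_+$ with step $1/4$, it gives $I(y)\leq y+1/8$ on $[0,1]$. The values of $g$ at $1,1.2,\ldots,3.2$, rounded upwards, are
$$
1.015,\ 1.126,\ 1.316,\ 1.617,\ 2.084,\ 2.815,\ 3.981,\ 5.890,\ 9.108,\ 14.716,\ 24.833,\ 43.748 .
$$
Thus $I(2.4)\leq4.41$ and $I(y_*)\leq20$, while a lower Riemann sum gives $I(y_*)\geq10$. It follows that $5.1\leq\beta\leq6.4$. Since $g\leq1.6$ on $[0,1]$ and $g(y)\leq20y$ on $[1,y_*]$, we also have $z\leq1$.

\emph{The first inequality in (\ref{psi}).} On $[0,y_*]$ we have $\psi''+y\psi'=(w''-yw'-w)e^{-y^2/2}$. Let $w_0:=\sqrt{y+5/8}$. Since $I'=e^{y^2/2}/w_0^2$, the terms containing derivatives of $I$ cancel. With $t:=1/(y+5/8)$ we are left with
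$$
\frac{\psi''+y\psi'}\psi=\frac{w_0''-yw_0'-w_0}{w_0}=-\frac32+\frac{5t}{16}-\frac{t^2}4\leq-\frac32+\frac{25}{256}<-1.402 .
$$
For $y>y_*$ the same ratio equals $\beta(\beta+1)/y^2-\beta$, which is less than $-1.5$ for $\beta\in[5,7]$.

\emph{The second inequality in (\ref{psi}).} We must show that $6\psi-z\leq7.4$. The left side decreases on $[y_*,\infty)$, and we split $[0,y_*]$ into three parts.

On $[0,1]$, set $x=y-3/5$. We use $I\leq y+1/8$ and bound the resulting concave majorant of $\log w$ by its tangent at $3/5$. This gives $\log\psi\leq0.1923-a$ with $a:=0.144x+x^2/2$. Since $|a|\leq0.344|x|$ and $e^{-a}\leq1-a+a^2$,
$$
6\psi\leq7.28-1.05x-2.7x^2 .
$$
On the same interval $g/(20+I)\geq0.045$, and
$$
\frac y{2y+5/4}=\frac{12}{49}+\frac{500}{2401}\,x-\frac{1000}{2401}\,\frac{x^2}{2y+5/4}.
$$
Hence $z\geq-0.1-0.95x-1.4x^2$. It follows that $6\psi-z\leq7.38-0.1x-1.3x^2<7.4$.

On $[1,2.4]$, set $q=y^2-1\in[0,4.76]$. By convexity $I\leq1.125+2.35(y-1)$. The tangent bound at $1$ gives $\log w\leq0.533+0.42(y-1)\leq0.533+0.21q$. We also have $z\geq-0.7-q$. Hence
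$$
6\psi-z\leq6.21\,e^{-0.29q}+q+0.7 .
$$
The right side is convex in $q$ and less than $7.1$ at both endpoints.

On $[2.4,3.2]$, set $E=e^{y^2/2}\geq17$. Here $w\leq5$, $I\leq20$ and $y/(y+5/8)\geq0.79$, so that
$$
6\psi-z\leq30/E+2\log E-0.0197E-0.39 .
$$
The critical points of the right side solve $0.0197E^2-2E+30=0$. Its only local maximum is at $E=83.2\ldots$, and its values there and at $E=17$ are less than $7.2$. This completes the proof of the lemma.\qed

\end{document}
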